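# Optimal Bidirectional Representation of Permutations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the asymptotic number of hidden neurons that a three-layer bidirectional threshold network needs to represent an arbitrary $n$-bit permutation and its inverse. Adigun and Kosko showed that $2^n$ hidden neurons suffice. We prove that $(1+o(1))2^n/n$ suffice. The leading constant is optimal because almost every permutation needs more than $2^n/(n+5)$ hidden neurons for the forward pass alone. So computing the inverse through the same weights is asymptotically free. The upper bound holds even if the two passes must compute unrelated maps. Its proof uses a sharp bound on the affine sections that lie inside a subset of the hypercube. We also show that almost every permutation needs at least $2^n-n^3$ hidden neurons if both passes must produce the same hidden state.**

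***Index Terms*—Bidirectional associative memory, exact hyperplane covers, function representation, threshold networks, tied weights.**

## I. Optimal Bidirectional Representation

We find the asymptotic size of the smallest hidden layer that can bidirectionally represent any permutation of the bipolar cube $Q_n=\{-1,1\}^n$. Such a network computes a permutation $f$ on its forward pass. It computes $f^{-1}$ on its backward pass through the transposed weight matrices.

Let $J(n)$ be the least number of hidden threshold neurons that suffices for every permutation of $Q_n$. Adigun and Kosko [1, Th. 1] proved that $J(n)\le 2^n$ by giving each input its own hidden neuron. They asked whether far fewer neurons suffice. Theorems 1 and 3 show for large $n$ that

$$\frac{2^n}{n+5}<J(n)\le(1+o(1))\frac{2^n}{n}. \tag{1}$$

The lower bound uses only the forward pass. So two separate one-way networks for $f$ and $f^{-1}$ almost always need at least $(2-o(1))2^n/n$ hidden neurons in all. One bidirectional network needs only half of that.

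The construction makes each weight vector do two jobs. Its coarse part casts a vote in one direction. Its fine part detects a set of patterns in the other direction. Consider the hidden neuron with input weights $(1,\,0.01,\,0.1,\,-0.1)$ and threshold $1$. These weights essentially vote for $x_1=1$ on the backward pass. The neuron fires on the forward pass at the two target patterns $(1,1,1,1)$ and $(1,1,-1,-1)$. It also fires whenever $(x_1,x_3,x_4)=(1,1,-1)$. But that unwanted response does not depend on $x_2$. A relatively small set of extra neurons can cancel all such responses at once if they ignore enough coordinates.

The target sets are *flats*. A flat is a nonempty intersection of the cube with a real affine subspace. Theorem 2 shows for small $\beta$ that every set of density $2^{-\beta n}$ contains a flat with almost $n/\beta$ points. A neuron can then supply almost $\beta n$ output bits to each of these points. So it stores almost $n^2$ bits in each direction.

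The two passes in [1] fire the same hidden neuron for $x$ and for $f(x)$. Our two passes need not have the same hidden state. Theorem 4 shows that this freedom is necessary for any substantial saving.

The closest earlier work concerns exact hyperplane covers. Aaronson *et al.* [2] covered any subset of the cube exactly with $2^{n+1}/n$ hyperplanes. Johnston [3, Th. 3] reduced this to $2000\cdot2^n/n^2$ for large $n$. Two threshold neurons can detect a hyperplane. So his theorem gives a one-way network with $n$ outputs and $4000\cdot 2^n/n$ hidden neurons. Two suitably rescaled networks of this kind give $J(n)\le 8000\cdot2^n/n$. The order of growth in (1) thus follows quickly from [3]. Our contribution is the optimal constant and the weight sharing that attains it.

Theorem 2 sharpens Johnston's flat size $n/(1000\beta)$ [3, Th. 6] for small fixed $\beta$. It asymptotically matches his upper bound $n/\beta$ [3, Prop. 7]. Our argument shares with his the greedy removal of flats and the use of product sets, dependent random choice [4], and the Sauer–Shelah lemma [5]. His flat is one product set. Ours joins linearly many product sets of varying shapes. Odlyzko [6] showed that nearly $n$ random sign vectors typically span no further sign vectors except their negatives. We need a similar property inside an arbitrary given set. The lower bound in (1) is a standard capacity count in the tradition of Cover [7] and Baum [8].

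## II. Bidirectional Exact Representation With Shared Neurons

This section defines the network and derives the upper bound in (1) from the theorem on flats. Logarithms have base 2.

Let $H(o)=1$ if $o>0$ and $H(o)=0$ otherwise. Let $\operatorname{sgn}=2H-1$ act on each coordinate. The network has an $n\times J$ weight matrix $\mathbf W$ with columns $w_j$ and a $J\times n$ weight matrix $\mathbf U$ with rows $u_j$. Hidden neuron $j$ has the same threshold $\theta_j$ in both directions. The forward pass computes

$$a_j^h(x)=H(w_j\cdot x-\theta_j),\qquad N(x)=\operatorname{sgn}\Big(\sum_{j=1}^J a^h_j(x)\,u_j+b^y\Big). \tag{2}$$

The backward pass computes

$$a_j^{hb}(y)=H(u_j\cdot y-\theta_j),\qquad N^b(y)=\operatorname{sgn}\Big(\sum_{j=1}^J a^{hb}_j(y)\,w_j+b^x\Big). \tag{3}$$

This is the model of [1] with the binary hidden neurons used in its proof. Bipolar hidden neurons give the same maps after a change of the biases $b^x$ and $b^y$. No neuron input in our construction equals its threshold. So the convention for ties does not matter.

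**Theorem 1 (Optimal Bidirectional Representation):** *Let $\epsilon_0>0$ and let $n$ be sufficiently large in terms of $\epsilon_0$. Then for any two maps $f,g:Q_n\to Q_n$ some network (2)–(3) with at most $(1+\epsilon_0)2^n/n$ hidden neurons has $N=f$ and $N^b=g$. This holds in particular for any permutation $f$ and $g=f^{-1}$.*

The proof needs two tools. Section III proves the first.

**Theorem 2 (Large Flats):** *For each $\eta>0$ there is a $\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$ and let $n$ be sufficiently large in terms of $\eta$ and $\beta$. Then every $S\subseteq Q_n$ with $|S|\ge2^{(1-\beta)n}$ contains a flat with at least $(1-\eta)n/\beta$ points.*

The second tool hides a flat in the fine part of a weight vector. Write $x_I$ for the restriction of $x$ to a coordinate set $I$. Pad vectors indexed by $I$ with zeros when they appear in $\mathbb R^n$.

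**Lemma 1 (Coarse and Fine Weights):** *Let $I$ and $D$ be disjoint coordinate sets of the same odd size $\ell$. Let $F$ be a flat on which $x_I=\alpha$ and $x_D=\tau$ are constant. Let $v\in\{-1,1\}^I$, $\sigma\in\{-1,1\}$, and $\xi>0$. Then some $w\in\mathbb R^n$ satisfies*

$$\Big\|w-\frac{v}{v\cdot\alpha}\Big\|_\infty<\xi,\qquad H(w\cdot x-1)=\sigma 1_F(x)+r(x)\quad\text{on }Q_n \tag{4}$$

*where the function $r$ does not depend on $x_D$.*

*Proof:* The number $v\cdot\alpha$ is odd and hence nonzero. A generic affine function that vanishes on $F$ vanishes at no other cube point. Substitute $x_I=\alpha$ and $x_D=\tau$ in such a function. This gives an affine function $a(z)$ of the remaining coordinates $z$. Scale it so that $|a|\le1$ on the cube. Then $e(x)=\alpha\cdot x_I-\ell+a(z)$ vanishes at a cube point exactly when $x_I=\alpha$ and $a(z)=0$. Put

$$\phi_0(x)=\frac{v\cdot x_I}{v\cdot\alpha}-1+\xi_1e(x),\qquad \phi(x)=\phi_0(x)+\xi_2\sigma(\tau\cdot x_D-\ell+1).$$

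The functions $\phi_0$ and $e$ have the same zeros on $Q_n$ for small $\xi_1>0$. Choose $\xi_2>0$ so small that $\phi$ has the sign of $\phi_0$ at all other cube points. At a zero of $\phi_0$ the sign of $\phi$ is $\sigma$ if $x_D=\tau$ and is $-\sigma$ otherwise. So

$$H(\phi)=1_{\{\phi_0>0\}}+1_F\ \text{ if }\sigma=1,\qquad H(\phi)=1_{\{\phi_0\ge0\}}-1_F\ \text{ if }\sigma=-1.$$

The function $\phi_0$ does not depend on $x_D$. The constant term of $\phi$ tends to $-1$ and its linear part tends to $v/(v\cdot\alpha)$ as $\xi_1,\xi_2\to0$. Dividing $\phi$ by the absolute value of its constant term gives (4). ■

*Proof of Theorem 1:* We first cover the cube with flats on which blocks of output bits are constant. We then give one hidden neuron to each pair of a forward flat and a backward flat.

Fix a small $\eta>0$ and a $\beta\le\eta$ for which Theorem 2 holds. Let $\ell$ be the largest odd integer at most $\beta(1-3\beta)n$. Put $n'=n-2\ell$. Then $n'\ge(1-2\beta)n$ and $\beta n'-\ell\ge\beta^2n$. Cover the $n$ coordinates with $\lceil n/\ell\rceil$ blocks of size $\ell$. The blocks may overlap. Choose for each block $I$ a set $D=D(I)$ of $\ell$ coordinates outside $I$.

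Fix a block $I$. Sort the inputs into at most $2^{3\ell}$ classes by the value of $(x_I,x_D,f(x)_I)$. Each class lies in a subcube of dimension $n'$. A flat of that subcube is a flat of $Q_n$. Use Theorem 2 to remove flats of size at least $(1-\eta)n'/\beta$ until each class has fewer than $2^{(1-\beta)n'}$ points. At most $2^{3\ell+(1-\beta)n'}\le2^{n-\beta^2n}$ points remain in all. Each of them is itself a flat. So we have partitioned $Q_n$ into at most

$$G=\Big\lceil\frac{\beta\,2^n}{(1-\eta)n'}+2^{n-\beta^2n}\Big\rceil$$

forward flats. The same procedure for $g$ gives at most $G$ backward flats. Repeat flats as needed so that both lists have length $G$. Then pair the two lists in any order. All blocks together give $J_0=\lceil n/\ell\rceil G$ pairs.

Let pair $j$ belong to block $I$. Its forward flat $F_j$ has $x_I=\alpha_j$ and $f(x)_I=v_j$. Its backward flat $F'_j$ has $y_I=\alpha'_j$ and $g(y)_I=v'_j$. Put

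$$\sigma_j=\operatorname{sgn}(v_j\cdot\alpha_j'),\qquad\sigma_j'=\operatorname{sgn}(v_j'\cdot\alpha_j),\qquad\xi=\frac1{2\ell J_0}.$$

Apply Lemma 1 to $(F_j,v_j',\sigma_j)$ to get $w_j$. Apply it to $(F_j',v_j,\sigma_j')$ to get $u_j$. Set $\theta_j=1$. This *shared neuron* satisfies

$$a_j^h=\sigma_j1_{F_j}+r_j,\qquad\Big\|\sigma_ju_j-\frac{v_j}{|v_j\cdot\alpha_j'|}\Big\|_\infty<\xi \tag{5}$$

$$a_j^{hb}=\sigma'_j1_{F'_j}+r'_j,\qquad\Big\|\sigma'_jw_j-\frac{v'_j}{|v'_j\cdot\alpha_j|}\Big\|_\infty<\xi \tag{6}$$

where $r_j$ and $r_j'$ ignore the coordinates in $D(I)$.

We next cancel these remainders. The sum $R_I(x)=\sum_jr_j(x)u_j$ over the pairs of block $I$ depends only on the $n-\ell$ coordinates outside $D(I)$. Add one hidden neuron for each sign pattern $\gamma$ on those coordinates. Give it the parameters

$$w=\lambda\gamma,\qquad u=-R_I(\gamma),\qquad\theta=\lambda(n-\ell-1)$$

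where $\lambda>0$ is so large that $\theta>\|u\|_1$. It fires on the forward pass exactly when $x$ agrees with $\gamma$. It never fires on the backward pass. So these neurons add $-R_I(x)$ to the forward sum and nothing to the backward sum. Add their mirror images to cancel the sums $\sum_jr'_j(y)w_j$ on the backward pass. Set $b^x=b^y=0$.

The forward pass now sends the vector

$$o^y(x)=\sum_{j:\,x\in F_j}\sigma_ju_j$$

to the output layer. Fix a coordinate $i$. By (5) a term whose block omits $i$ has $i$th entry within $\xi$ of zero. A term whose block contains $i$ has $i$th entry within $\xi$ of $f_i(x)/|v_j\cdot\alpha_j'|$. At least one term is of the second kind. So $f_i(x)o_i^y(x)\ge1/\ell-J_0\xi>0$. This proves $N=f$.

The backward pass sends $\sum_{j:\,y\in F'_j}\sigma'_jw_j$ to the input layer. The same estimate with (6) proves $N^b=g$.

The number of hidden neurons is

$$\Big\lceil\frac n\ell\Big\rceil\big(G+2^{n-\ell+1}\big)\le\Big(\frac{(1-3\beta)^{-1}+2\beta}{(1-\eta)(1-2\beta)}+o(1)\Big)\frac{2^n}n.$$

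This is at most $(1+\epsilon_0)2^n/n$ for small $\eta$ and large $n$. ■

## III. Large Flats in Subsets of the Cube

This section proves Theorem 2. Its notation is separate from the network notation. We split a cube point into a short part $t\in Q_d$ and a long part $z$. We recode the long part so that $z\in\{0,1\}^m$. This affine change preserves flats. The flat will be a union of *boxes* $T\times C$. The main difficulty is to keep stray cube points out of the affine hull of that union.

We often use the *pivot bound* (cf. [6]). An affine subspace of dimension $k$ over any field has $k$ pivot coordinates that determine its points. So it has at most $|E|^k$ points with all entries in a given set $E$.

### A. Two Counting Bounds

Fix $c>0$ and write $|y|$ for Euclidean length. Call a list $v_1,\dots,v_j\in\{-1,0,1\}^m$ a *frame* if it satisfies two conditions:

1. The vectors are linearly independent modulo every prime.
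2. Each vector has distance at least $c\sqrt m$ from the real span of its predecessors.

Write $V$ for the real span of a frame and $\Lambda$ for its integer span. Then $V\cap\mathbb Z^m=\Lambda$. Indeed an integer vector in $V$ has rational coefficients. Any prime factor of their least common denominator would violate the first condition. The second condition shows that each nonzero vector in $\Lambda$ has length at least $c\sqrt m$.

**Lemma 2 (Counting):** *(a) Let $\Delta>0$. At most $2^je^{4\Delta\sqrt m}$ points of $\{0,1\}^m$ lie within distance $\Delta$ of an affine subspace of dimension $j$. (b) Fix $c$ and $L$ and let $m$ be large. The lattice of any frame has at most $2e^{L^2\sqrt m}$ vectors of length at most $L\sqrt m$.*

*Proof:* We use a standard Gram–Schmidt bound for Gaussian sums. Take vectors $y,y_1,\dots,y_k$ and let $g_i$ be the distance of $y_i$ from the span of $y_1,\dots,y_{i-1}$. Let $E\subseteq\mathbb Z$ and $\lambda>0$. Then

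$$\sum_{a\in E^k}e^{-\lambda|\sum_i a_iy_i-y|^2}\le\prod_{i=1}^k\ \sup_{\zeta\in\mathbb R}\sum_{a\in E}e^{-\lambda(g_ia-\zeta)^2}. \tag{7}$$

This holds because the $i$th Gram–Schmidt coordinate of $\sum a_iy_i-y$ has the form $g_ia_i-\zeta_i$ where $\zeta_i$ depends only on $a_{i+1},\dots,a_k$. Use the value zero for this coordinate if $g_i=0$. Then sum over $a_1,a_2,\dots$ in that order.

For (a) project the $m$ standard basis vectors onto the normal space of the subspace. Order the projections greedily so that each $g_i$ is as large as possible. The squared column lengths of an orthogonal projection sum to its rank. So $g_i^2\ge(m-j-i+1)/m$ for $i\le m-j$. The $i$th factor in (7) for $E=\{0,1\}$ is at most $1+e^{-\lambda g_i^2/4}$. The product is thus at most

$$2^j\exp\Big(\sum_{l\ge1}e^{-\lambda l/(4m)}\Big)\le2^je^{4m/\lambda}.$$

Take $y$ to be the projection of the affine subspace. Each point that we count contributes at least $e^{-\lambda\Delta^2}$ to (7). The choice $\lambda=2\sqrt m/\Delta$ proves (a).

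For (b) apply (7) to the frame with $y=0$, $E=\mathbb Z$, and $\lambda=m^{-1/2}$. Each factor is at most $1+2\sum_{l\ge0}e^{-c^2\sqrt m(l+1/2)^2}=1+o(1/m)$. So the product is at most 2. Each vector that we count contributes at least $e^{-L^2\sqrt m}$. ■

### B. Extending the Short Parts

Call a list $t_1,\dots,t_k\in Q_d$ *spread* if it satisfies two conditions:

1. Each nontrivial real linear combination has more than $d/10$ nonzero entries.
2. The only sign vectors in its linear span are $\pm t_1,\dots,\pm t_k$.

A spread list is linearly independent. So its affine hull contains no cube points outside the list.

**Lemma 3 (Short Parts):** *Let $d$ be large and $k\le d/100$. Appending $t\in Q_d$ to a spread list of length $k$ gives a spread list for all but at most $2^{0.95d}$ choices of $t$.*

*Proof:* Let $E$ be the span of the list. The first condition fails only if $t$ agrees with a vector of $E$ outside some $\lfloor d/10\rfloor$ coordinates. The pivot bound shows that at most $\binom d{\lfloor d/10\rfloor}2^{d/10}2^k\le2^{0.58d}$ points do so.

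Suppose that the first condition holds and the second fails. Then $t\notin E$. Some sign vector has the form $y=\lambda t+w$ with $\lambda\ne0$ and $0\ne w\in E$. Let $y',t'\in E$ agree with $y,t$ on the pivot coordinates of $E$. There are at most $4^k$ choices of $(y',t')$. We have $w=y'-\lambda t'$. We also have $\lambda=(y_i-y_i')/(t_i-t_i')$ at any coordinate where $t_i\ne t_i'$. So at most $4d\cdot4^k$ pairs $(\lambda,w)$ can occur.

The numbers $w_i+\lambda$ and $w_i-\lambda$ cannot both be signs if $w_i\ne0$. So each pair determines $t$ on the support of $w$. That support has more than $d/10$ coordinates. The total number of failures is at most $2^{0.58d}+4d\cdot2^{0.92d}\le2^{0.95d}$. ■

### C. Extending the Long Parts

The long parts must span almost all of $\mathbb R^m$. So they need a finer argument. The next lemma reduces the problem to avoiding a small set of points and a sparse relation between pairs. A *conflict relation* is a symmetric reflexive relation. A set is *conflict-free* if no two distinct members conflict.

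**Lemma 4 (Long Parts):** *Fix $c,\delta\in(0,1)$ and an integer $M\ge1$. Let $m$ be large. Take a frame $v_1,\dots,v_j$ with span $V$ and at most $m$ points $q_r\in\{0,1\}^m$. Then there are a set $X\subseteq\{0,1\}^m$ and a conflict relation on $\{0,1\}^m$ with the following properties.*

*(a) The set $X$ has at most $2^{m-c^2m/8}$ points. Each point conflicts with at most $2^{j+18cm}$ points.*

*(b) Let $A\subseteq\{0,1\}^m\setminus X$ be conflict-free with $|A|\ge2^{\delta m}$. Then $A$ contains points $z_0,\dots,z_M$ such that appending $z_1-z_0,\dots,z_M-z_0$ gives a frame. Its span $V'$ satisfies*

$$(q_r+V')\cap\{0,1\}^m=(q_r+V)\cap\{0,1\}^m\quad\text{for all }r \tag{8}$$

$$(z_0+V')\cap\{0,1\}^m=\{z_0,\dots,z_M\}. \tag{9}$$

*Proof:* All $o(m)$ terms depend only on $c$, $\delta$, and $M$. Put $L=(1+1/c)^M$ and $\omega=(\frac12,\dots,\frac12)$. Let $\Lambda_0$ be the set of vectors in $\Lambda$ of length at most $L\sqrt m$. Lemma 2(b) gives $|\Lambda_0|=2^{o(m)}$.

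*Step 1: The excluded set.* Let $X$ consist of the points $z$ with $|w\cdot(z-\omega)|>|w|^2/4$ for some nonzero $w\in\Lambda_0$. Hoeffding's inequality shows that each $w$ excludes a fraction at most $2e^{-|w|^2/8}\le2e^{-c^2m/8}$ of the cube. A union bound gives the stated size of $X$.

*Step 2: The conflicts.* We use the pigeonhole argument of Siegel's lemma. Put $h=2^{\lceil\sqrt m\rceil}-1$. Sort the vectors of $\{0,\dots,h\}^m$ by their inner products with $v_1,\dots,v_j$. Some class has at least $(h+1)^{m-j}(2m)^{-j}$ members. Its affine dimension is at least $m-j-\sqrt m\log(2m)$ by the pivot bound. Take a maximal independent set of its differences as the rows of an integer matrix $\pi$. The entries of $\pi$ have absolute value at most $h$. Its kernel contains $V$ and has dimension at most $j+o(m)$.

Put $p_0=(Mmh)^M=2^{o(m)}$. Let $z$ and $z'$ conflict if any of the following holds:

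- The distance from $z-z'$ to $V$ is at most $3c\sqrt m$.
- $\pi z=\pi z'$.
- $z-z'\in\Lambda+p\mathbb Z^m$ for some prime $p\le p_0$.

Lemma 2(a) and the pivot bound limit the conflicts of a point to $2^je^{12cm}+2^{j+o(m)}+p_02^j\le2^{j+18cm}$. This proves (a).

*Step 3: Nearly orthogonal differences.* Let $Y$ consist of the vectors $\pm w$ and $\pm(q_r+w-\omega)$ with $w\in\Lambda_0$. It has $2^{o(m)}$ members. Each has length at most $(L+1)\sqrt m$. Put $\mu=c^2/(5L)$. We find $A'\subseteq A$ with $|A'|\ge2^{\delta m-o(m)}$ and

$$|(z-z')\cdot y|\le\mu m\quad\text{for all }z,z'\in A'\text{ and }y\in Y. \tag{10}$$

This follows from the perceptron covering argument (cf. [9]). Put $\gamma=\mu/(2(L+1)^2)$. Take $z\in A$ and start with $\hat z=0$. Add $\gamma y$ to $\hat z$ as long as some $y\in Y$ has $(z-\hat z)\cdot y>\mu m/2$. Each update lowers $|z-\hat z|^2$ by at least $\gamma\mu m/2$. So there are at most $2/(\gamma\mu)$ updates. Hence there are only $2^{o(m)}$ possible final vectors $\hat z$. Let $A'$ be a largest class of points with the same final vector.

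*Step 4: Extending the frame.* Write $u_i=z_i-z_0$ for a tuple $(z_0,\dots,z_b)$ from $A'$. Call the tuple *admissible* if $v_1,\dots,v_j,u_1,\dots,u_b$ is a frame and $\pi u_1,\dots,\pi u_b$ are independent over $\mathbb R$. A single point is admissible. We claim that all but $2^{o(m)}$ points $z\in A'$ extend a given admissible tuple with $b<M$. Put $u=z-z_0$ and discard three kinds of points.

First discard $z$ if $u$ has distance less than $c\sqrt m$ from $V+\operatorname{span}(u_1,\dots,u_b)$. The projections of these vectors $u$ onto $V^\perp$ are more than $3c\sqrt m$ apart. They lie within $c\sqrt m$ of a subspace of dimension $b$. Their further projections onto that subspace are thus at least $c\sqrt m$ apart and have length at most $\sqrt m$. A volume bound allows at most $(1+2/c)^b$ such points.

Next discard $z$ if $\pi u$ lies in the real span of $\pi u_1,\dots,\pi u_b$. The map $\pi$ is injective on $A'$. So the pivot bound allows at most $(2mh+1)^b$ such points.

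Last discard $z$ if $u$ lies in the span of $v_1,\dots,v_j,u_1,\dots,u_b$ modulo a prime $p\le p_0$. That span consists of $p^b$ cosets of $\Lambda+p\mathbb Z^m$. Each coset accounts for at most one point of $A'$. So all these primes discard at most $p_0^M$ points.

It remains to check a surviving $z$ at a prime $p>p_0$. The vectors $\pi u_1,\dots,\pi u_b,\pi u$ have a nonzero minor of order $b+1$. Its absolute value is at most $(b+1)!(mh)^{b+1}\le p_0$. So these vectors stay independent modulo $p$. Apply $\pi$ to any relation modulo $p$ among $v_1,\dots,v_j,u_1,\dots,u_b,u$. The coefficients of $u_1,\dots,u_b,u$ must vanish. Then the others vanish too. This proves the claim.

The claim lets us greedily choose a sequence of $(m+1)^M+1$ points in $A'$ whose subsequences of length at most $M+1$ are all admissible. Each choice need only avoid polynomially many sets of size $2^{o(m)}$.

The Sauer–Shelah lemma [5] states that more than $\sum_{i\le M}\binom mi$ distinct binary vectors show all patterns on some $M+1$ coordinates. So we can take a subsequence $z_0,\dots,z_M$ that shows the $M+1$ unit patterns on those coordinates. Its affine hull contains no other cube point. The coefficients of such a point would be zeros and ones that sum to one.

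*Step 5: No stray points.* Let $y\in V'$ be an integer vector of length at most $\sqrt m$. The extended list is a frame. So $y=w+v$ where $w\in\Lambda$ and $v=\sum_{i=1}^M\lambda_iu_i$ has integer coefficients. The distance condition gives $|\lambda_M|\le|y|/(c\sqrt m)$. So $|y-\lambda_Mu_M|\le(1+1/c)|y|$. Repeating this gives $w\in\Lambda_0$ and $\sum|\lambda_i|\le L$. Then (10) gives

$$|v\cdot y'|\le c^2m/5\quad\text{for all }y'\in Y. \tag{11}$$

Every integer point $z$ has $|z-\omega|^2\ge m/4$. Equality holds exactly at the cube points.

Take a cube point $z\in q_r+V'$ and write $z-q_r=w+v$ as above. If $v\ne0$ then $|v|^2\ge c^2m$. So (11) gives

$$|z-\omega|^2=|q_r+w-\omega|^2+2v\cdot(q_r+w-\omega)+|v|^2\ge\frac m4+\frac35c^2m.$$

This is impossible. So $v=0$ and (8) holds.

Take a cube point $z\in z_0+V'$ and write $z-z_0=w+v$. If $w\ne0$ then $z_0\notin X$ and (11) give

$$|z-\omega|^2=|z_0+v-\omega|^2+2w\cdot(z_0-\omega)+2w\cdot v+|w|^2\ge\frac m4+\frac{|w|^2}2-\frac25c^2m>\frac m4.$$

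This is also impossible. So $w=0$ and $z$ lies in the affine hull of $z_0,\dots,z_M$. Step 4 then gives (9). ■

### D. Selecting the Boxes

We now find boxes inside $S$ that meet the conditions of Lemmas 3 and 4. Later boxes may have fewer short parts because the number of conflicts grows with the frame. A comparison of moments shows that their average size is still large enough.

*Proof of Theorem 2:* Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. Put $R=\varepsilon^{-2}$. Suppose first that

$$\beta=\frac1{\varepsilon K}\le\frac{\varepsilon^3}{10^4}\quad\text{where }K\text{ is a multiple of }R!. \tag{12}$$

Define the constants $K_i=K/i$ for $1\le i\le R$, $c=\varepsilon/20$, $\delta=\varepsilon^3/2$, and $M=200K/\varepsilon$. Let $n$ be large in terms of all of them. Put $d=\lfloor\varepsilon n\rfloor$, $m=n-d$, and $s=\beta n$. Note that $sK=n/\varepsilon$.

*Step 1: Stable moments.* Let $S_z=\{t\in Q_d:(t,z)\in S\}$. Start with the set $Z$ of all $z$ with $|S_z|\ge2^{d-s-1}$. Then $|Z|\ge2^{m-s-1}$. Say that $U\subseteq Q_d$ has *level* $i$ if $|U|\ge2^{d-3s(R-i)}$. Define

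$$\kappa_U(z)=\frac{|U\cap S_z|}{|U|},\qquad\Phi_i(Z)=\max_{U\text{ of level }i}\ \sum_{z\in Z}\kappa_U(z)^{K_i}\qquad(1\le i\le R).$$

The choice $U=Q_d$ gives the lower bound in

$$|Z|\,2^{-(s+1)K_i}\le\Phi_i(Z)\le2^m. \tag{13}$$

These bounds also hold for each subset of $Z$.

Call a set $X$ *small* if $|X|\le2^{m-2s}$. Replace $Z$ with $Z\setminus X$ as long as some small $X$ and some $i$ satisfy $\Phi_i(Z\setminus X)<\Phi_i(Z)/2$. No deletion increases any $\Phi_i$. So (13) allows only $O(n)$ deletions while $Z$ stays nonempty. But $O(n)$ small sets have fewer than $2^{m-s-2}$ points in all. The process therefore stops with $|Z|\ge2^{m-s-2}$. Write $\Phi_i$ for the final value of $\Phi_i(Z)$. Then

$$\Phi_i(Z\setminus X)\ge\Phi_i/2\quad\text{for all }i\text{ and all small }X. \tag{14}$$

Put $\psi_0=0$ and $\psi_i=i\log\Phi_i$. Then (13) gives

$$\psi_i\ge i(m-s-2)-(s+1)K\qquad(0\le i\le R). \tag{15}$$

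*Step 2: The box sizes.* Put $k=\lfloor m-4\varepsilon n\rfloor$. For each integer $0\le j\le k$ let $i(j)$ be the least $i\in\{1,\dots,R\}$ with

$$\psi_i-\psi_{i-1}\ge j+2\varepsilon n. \tag{16}$$

Such an index exists because (15) gives $\psi_R/R\ge m-\varepsilon n-s-O(1)\ge k+2\varepsilon n$. The function $i(j)$ is nondecreasing.

Put $i^*=i(k)$. If $i<i^*$ then $k+2\varepsilon n-(\psi_i-\psi_{i-1})$ is positive. It bounds the number of $j<k$ with $i(j)>i$. Sum over $i<i^*$ and use (15) with $k+2\varepsilon n\le m-s-2$. This gives

$$\sum_{j=0}^{k-1}(i(j)-1)\le(i^*-1)(k+2\varepsilon n)-\psi_{i^*-1}\le(s+1)K.$$

So $\sum_{j<k}i(j)\le(1+1/\varepsilon)n$. The Cauchy–Schwarz inequality and $k\ge(1-6\varepsilon)n$ now give

$$\sum_{j=0}^{k-1}K_{i(j)}\ge\frac{Kk^2}{(1+1/\varepsilon)n}\ge(1-13\varepsilon)\frac n\beta. \tag{17}$$

*Step 3: Adding a box.* We add one box at each stage $j=0,M,2M,\dots$ with $j<k$. It has $K_{i(j)}$ short parts and $M+1$ long parts. The earlier boxes $T_r\times C_r\subseteq S$ satisfy two invariants at the start of stage $j$:

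- The concatenation of the lists $T_r$ is spread.
- There is a frame of length $j$ with span $V$ such that $C_r=(q_r+V)\cap\{0,1\}^m$ for points $q_r\in C_r$.

Both hold at the start with the empty list and the empty frame. The spread list will never be longer than $K(n/M+1)\le d/100$.

Take $X$ and the conflict relation from Lemma 4. Our constants make $X$ small. They limit the conflicts of each point to $2^{j+\varepsilon n}$. Put $i=i(j)$ and let $U$ attain $\Phi_i(Z\setminus X)$. Let $Z'$ consist of the points $z\in Z\setminus X$ with $\kappa_U(z)\ge2^{-3s}$. The other points contribute at most $2^{m-3sK_i}\le\Phi_i/4$ by (13). So (14) gives

$$\sum_{z\in Z'}\kappa_U(z)^{K_i}\ge\Phi_i/4. \tag{18}$$

Draw a list $T$ of $K_i$ independent uniform points from $U$. Let $A(T)=\{z\in Z':T\subseteq S_z\}$. Fix $z\in Z'$. The event $z\in A(T)$ has probability $\kappa_U(z)^{K_i}$. Condition on it. The entries of $T$ are then independent and uniform on $U'=U\cap S_z$. This set has level $i-1$.

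Lemma 3 shows that appending $T$ fails to keep the list spread with conditional probability at most $K2^{-0.05d+3sR}<1/4$. The conditional expected number of points in $A(T)$ that conflict with $z$ is

$$\sum_{\substack{z'\in Z'\\ z'\text{ conflicts with }z}}\kappa_{U'}(z')^{K_i}\le2^{(j+\varepsilon n+\psi_{i-1})/i}\le\Phi_i2^{-\varepsilon^3n}. \tag{19}$$

The first inequality is immediate for $i=1$. It is Hölder's inequality for $i>1$ because $K_i/K_{i-1}=(i-1)/i$. The second follows from (16) and $i\le R$.

Call $z\in A(T)$ *light* if it conflicts with at most $4\Phi_i2^{-\varepsilon^3n}$ points of $A(T)$. This count includes $z$ itself. Markov's inequality shows that $z$ is light with conditional probability at least $3/4$. So with conditional probability at least $1/2$ the point $z$ is light and the extended list is spread.

Sum over $z$ and use (18). Some $T$ keeps the list spread and has at least $\Phi_i/8$ light points. Greedy selection among them gives a conflict-free set $A\subseteq A(T)$ with $|A|\ge2^{\varepsilon^3n}/32\ge2^{\delta m}$. Lemma 4 supplies $C=\{z_0,\dots,z_M\}\subseteq A$. The box $T\times C$ lies in $S$. Equations (8) and (9) preserve the second invariant.

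*Step 4: The union is a flat.* Let $F=\bigcup_rT_r\times C_r$ and let $V$ be the span of the final frame. Suppose that a cube point $(t,z)$ is an affine combination of points of $F$. The short parts form a spread list. So $t$ lies in some $T_{r_0}$. Their linear independence shows that the coefficients sum to one on box $r_0$ and to zero on every other box. Each $C_r$ lies in $q_r+V$. So $z\in q_{r_0}+V$. The second invariant gives $z\in C_{r_0}$. Hence $F$ is a flat.

The boxes are disjoint and $K_{i(j)}$ is nonincreasing in $j$. So (17) gives

$$|F|=\sum_{j<k,\ M\mid j}(M+1)K_{i(j)}\ge\sum_{j<k}K_{i(j)}\ge(1-13\varepsilon)\frac n\beta.$$

Last take any sufficiently small $\beta$ and round it up to the next value of the form (12). This only weakens the hypothesis on $S$. It changes $\beta$ by a factor of at most $1+R!/K\le1+\varepsilon$. So $S$ contains a flat with at least $(1-14\varepsilon)n/\beta$ points. Choosing $\varepsilon\le\eta/14$ completes the proof. ■

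## IV. Lower Bounds on the Hidden Layer

Put $P=2^n$. Cover's bound [7] states that at most $2\sum_{i\le k}\binom{P-1}i\le2(eP/k)^k$ threshold functions exist on any $P$ points of $\mathbb R^k$ if $1\le k\le P$.

### A. Arbitrary Hidden States

The first bound shows that the constant in Theorem 1 is optimal.

**Theorem 3 (Forward-Pass Lower Bound):** *Let $n$ be large. Networks (2) with real weights and at most $2^n/(n+5)$ hidden neurons compute at most a fraction $2^{-2^{n-1}}$ of the permutations of $Q_n$.*

*Proof:* Put $J_1=P/(n+5)$. Pad the hidden layer to $\lfloor J_1\rfloor$ neurons. Apply Cover's bound to each hidden neuron. Then apply it to each output neuron on the resulting hidden vectors. The logarithm of the number of forward maps is at most

$$J_1\Big(1+n\log\frac{eP}n\Big)+n\Big(1+J_1\log\frac{eP}{J_1}\Big)=P\big(n-5+2\log e+o(1)\big).$$

But $\log P!\ge P(n-\log e)$. The result follows because $5-3\log e>1/2$. ■

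### B. Matched Hidden States

Call a representation of a permutation $f$ *matched* if $a_j^h(x)=a_j^{hb}(f(x))$ for all $x$ and $j$. The construction in [1] is matched. The next theorem shows that it is almost optimal among such networks.

**Theorem 4 (Matched Lower Bound):** *For all but a fraction $O(1/n)$ of the permutations of $Q_n$ every matched representation has at least $2^n-n^3$ hidden neurons.*

*Proof:* A *threshold set* is the intersection of $Q_n$ with a half-space. Call a set $A$ with $1\le|A|\le P/2$ *usable* if both $A$ and $f(A)$ are threshold sets. Each nonconstant neuron of a matched network fires on a usable set or on the complement of one.

Let $h_k$ count the threshold sets of size $k$. A uniformly random permutation has on average $h_k^2/\binom Pk$ usable sets of that size. A threshold set is connected in the cube graph. This holds because each of its points has a nondecreasing path to the subcube where the defining linear function is largest. Encoding the set by a walk around a spanning tree gives $h_k\le Pn^{2k}$. Cover's bound also gives $\sum_kh_k\le2^{n^2}$ for large $n$. So the expected number of usable sets with at least three points is at most

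$$\sum_{k=3}^{3n}P^2\Big(\frac{n^4k}P\Big)^k+2^{2n^2}\Big(\frac{3n}P\Big)^{3n}=O(n^{15}/P).$$

The threshold sets of size two are cube edges. The expected number of usable ones is at most $(nP/2)^2/\binom P2\le n^2$. So with probability $1-O(1/n)$ the only usable sets are singletons and at most $n^3/3$ edges.

The hidden state must distinguish all inputs because $f$ is injective. So at most one input lies outside all the usable sets that the neurons employ. The network thus employs at least $P-1-2n^3/3\ge P-n^3$ singletons. ■

## V. Conclusion

A three-layer bidirectional threshold network needs $(1+o(1))2^n/n$ hidden neurons for the hardest $n$-bit permutations and for almost all of them. This answers the question of Adigun and Kosko to leading order for permutations of the cube. The same hidden layer can store an arbitrary second map for its backward pass. The saving requires that the two passes use different hidden states.

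The result is asymptotic. It gives no useful bound for small $n$ and its weights need high precision. Some precision is unavoidable because about $2^{n+1}$ parameters must encode about $n2^n$ bits. One open problem is the size of the second-order term in (1). A second is the optimal width when each weight has a bounded number of bits. A third is whether bidirectional backpropagation can learn representations of nearly optimal width.
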